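# Testing Non-Random Missingness without Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In tensor completion, one must decide whether entries are missing completely at random or are observed with probabilities that depend on their values. The existing test, for a logistic missingness model, first completes the tensor and requires order $d^{3/2}\log^4d$ entries of a $d\times d\times d$ array. We determine how many entries the testing problem itself needs. For Gaussian or Poisson data, the answer is $\sqrt d$ at CP rank one and $d$ at every higher fixed rank. Polynomial-time tests attain these rates at ranks one and two. From rank three on, they succeed with $d^{3/2}$ entries, and we prove a matching low-degree lower bound.

For two-valued tensors of order $K\ge3$ and sufficiently large fixed rank, the answer depends on the arithmetic of the missingness odds ratio. Efficient testing takes $d^{1/2}$ entries if this ratio is transcendental, $d^{\lceil K/2\rceil/2}$ if it is algebraic and irrational, and $d^{K/2}$ if it is rational. Lower bounds up to $d$ hold for all tests, and those above $d$ hold in the low-degree sense. At each fixed rank, $\sqrt d$ entries suffice for all but finitely many odds ratios.

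## 1 Introduction

Low-rank tensors are a standard model for multiway data, such as ratings indexed by user, item and context. Few entries of such arrays are observed, and the appropriate completion method depends on why the others are absent. If entries are missing completely at random (MCAR), the observed ratings are representative. If users tend to rate what they like, the data are missing not at random (MNAR), and a correction is needed.

Zhang, Cai, Sun and Zhang (2025) model the probability of observing an entry of value $x$ as $\operatorname{logit}^{-1}(b_0+b_1x)$, and propose a test of $b_1=0$. They complete the tensor on one subsample and fit a logistic regression on another. They point out that the regression needs little data. Their guarantee nevertheless inherits the cost of completion, namely order $d^{3/2}\log^4d$ entries and a good initialization. We ask whether this cost is necessary: *can MNAR be detected from a sample too small to complete the tensor?*

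The obstacle is that selection tilts the histogram of observed values, and the tilted histogram may belong to a different low-rank tensor sampled uniformly. In this paper, we show that such imitation is severely restricted, and we turn the restrictions into optimal tests. Our first result describes the role of the rank for third-order tensors.

| Data and rank | Any test | Polynomial time |
|---|---|---|
| Gaussian or Poisson, $R=1$ | $\sqrt d$ | $\sqrt d$ |
| Gaussian or Poisson, $R=2$ | $d$ | $d$ |
| Gaussian or Poisson, $R\ge3$ | $d$ | $d^{3/2}$ |
| Bernoulli, any $R$ | $d$ | $d^{3/2}$ |

Our second result describes the role of the slope. For $\{0,1\}$-valued tensors of order $K$ and sufficiently large fixed rank, the sample sizes are as follows.

| Odds ratio $e^{b_1}$ | Any test | Polynomial time |
|---|---|---|
| Transcendental | $\sqrt d$ | $\sqrt d$ |
| Algebraic and irrational | $d$ | $d^{\lceil K/2\rceil/2}$ |
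| Rational | $d$ | $d^{K/2}$ |

By comparison, completion is impossible from $o(d)$ entries, since almost every slice is then empty. Efficient noisy completion is believed to need about $d^{K/2}$ entries even at rank one (Barak and Moitra, 2016).

### 1.1 Related literature

One line of work studies completion under informative missingness (Ma and Chen, 2019; Yang et al., 2021; Bhattacharya and Chatterjee, 2022; Chen et al., 2026). It concerns sample sizes at which the array can be estimated. The closest paper is Zhang et al. (2025), and we know of no earlier lower bound for their testing problem.

A second line tests MCAR from independent, partially observed vectors (Little, 1988; Berrett and Samworth, 2023; Bordino and Berrett, 2024). These tests compare distributions across missingness patterns. Here there is a single array, and identification comes from its rank.

A third line supplies our tools. Collision statistics are classical in uniformity testing (Paninski, 2008). The link between tree counts and equitable partitions is due to Dvořák (2010) and Dell et al. (2018). Our partition algorithm builds on weak regularity (Frieze and Kannan, 1999; Alon and Naor, 2006; Coja-Oghlan et al., 2010) and on Gram matrices of unfoldings (Montanari and Sun, 2018). Our low-degree calculation adapts Kunisky (2024).

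The arithmetic input is a theorem of Kopp and Wiltshire-Gordon (2010) on robust coin flipping, part of which was asserted by Yao (1982). The distinction between rational and algebraic biases is theirs. We show that it governs the detection of MNAR, and we construct tests that attain the resulting thresholds.

### 1.2 Notation

Tensors are functions on $[d]^K$, indexed by $\mathbf i=(i_1,\ldots,i_K)$. Inner products and the norm $\|\cdot\|$ use the uniform probability measure. The cut norm is
$$\|\mathcal F\|_\square=\max_{x_\ell\in[-1,1]^d}|\langle\mathcal F,x_1\circ\cdots\circ x_K\rangle|,$$
and $\mathcal F\times_\ell x=d^{-1}\sum_{i_\ell}x_{i_\ell}\mathcal F_{\mathbf i}$. The tilt of a probability law $\nu$ is the law $\nu_b(dx)\propto e^{bx}\nu(dx)$. We write $a\ll a'$ for $a/a'\to0$. Constants $C$ do not depend on $d$ or the sample size.

Section 2 defines the problem and the tests, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplement that follows.

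## 2 Model and Tests

Fix $K\ge3$ and $R\ge1$. Let $\mathbb X_R$ be the class of tensors
$$\mathcal X=\sum_{r=1}^R\mathbf u_{1r}\circ\cdots\circ\mathbf u_{Kr},\qquad \mathbf u_{\ell r}\in[-\kappa,\kappa]^d.$$
For $K=3$, this is the $\mu$-mass condition of Zhang et al. (2025) with CP weights $O(d^{3/2})$, the scale used in their simulations.

For a finite set $A\subset\mathbb R$ with $|A|\ge2$, let $\mathbb X_R(A)$ be the class of $A$-valued tensors of real CP rank at most $R$. The slices of such a tensor in any mode are determined by at most $R$ coordinates, so at most $|A|^R$ of them are distinct. The tensor therefore arises by repeating the slices of one of finitely many *patterns*. In particular, $\mathbb X_R(A)\subset\mathbb X_R$ for a suitable $\kappa$.

Given $\mathcal X$, all responses $\mathcal Y_{\mathbf i}$ and mask entries $\mathcal D_{\mathbf i}$ are independent, with
$$\mathcal Y_{\mathbf i}\sim f(\cdot\mid\mathcal X_{\mathbf i}),\qquad \Pr(\mathcal D_{\mathbf i}=1)=\mathcal P_{\mathbf i}=\operatorname{logit}^{-1}(b_0+b_1\mathcal X_{\mathbf i}).$$
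Here $f$ is a known exponential family with its canonical link. We observe $\Omega=\{\mathbf i:\mathcal D_{\mathbf i}=1\}$ and the responses on $\Omega$. We assume $n\le\mathbb E|\Omega|\le2n$ with $1\le n\ll d^K$, and write $p=\mathbb E|\Omega|/d^K$ and $\hat p=|\Omega|/d^K$.

Fix a tensor class, a nonempty compact set $\mathcal B\subset\mathbb R\setminus\{0\}$, and $\epsilon>0$. We test
$$H_0:b_1=0\quad\text{versus}\quad H_a:b_1\in\mathcal B,\ \operatorname{Var}(\mathcal X)\ge\epsilon,$$
where the variance is over entries. The risk of a test is the sum of its two worst-case error probabilities.

**Profiles.** A *profile* consists of $K$ probability laws on $[-\kappa,\kappa]^R$. Draw independent factor rows $U_1,\ldots,U_K$ from them, and set
$$X=\sum_r\prod_\ell U_{\ell r},\qquad Z=\mathbb Ee^{b_1X},\qquad W=e^{b_1X}/Z.$$
For the class $\mathbb X_R(A)$, we require $X\in A$ almost surely. The profiles of either class form a weakly compact set. Each tensor has a profile given by its empirical factor distributions. With $\mathcal W=e^{b_1\mathcal X}/Z$, we have
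$$\mathcal P_{\mathbf i}=p\,\mathcal W_{\mathbf i}\{1+O(p)\}.\tag{1}$$

A profile is *$j$-regular* if conditioning on any $j$ of the $U_\ell$ leaves the law of $X$ unchanged. For example, 1-regularity says that all slices have the same histogram. Let $\mathcal L_j$ be the compact set of laws of $X$ over $j$-regular profiles in the class. A slope $b\ne0$ is *hidden at level $j$* if $\nu$ and $\nu_b$ both belong to $\mathcal L_j$ for some nondegenerate $\nu$.

Our tests use fixed functions $g_1=1,g_2,\ldots$, bounded by one in absolute value. Write $\phi_m(x)=\mathbb E\{g_m(Y)\mid X=x\}$ and $\mathcal F_m=\mathcal W\phi_m(\mathcal X)$.

**Count tests.** View $\Omega$ as a $K$-partite hypergraph whose vertices are slices. Let $F$ be a fixed such hypergraph with $v(F)$ vertices, $e(F)$ edges, and a label $m(h)$ on each edge $h$. Define
$$\hat t(F)=\frac{1}{\hat p^{\,e(F)}d^{v(F)}}\sum_{\iota}\prod_h\mathcal D_{\iota(h)}g_{m(h)}(\mathcal Y_{\iota(h)}),$$
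where $\iota$ ranges over injective, mode-preserving vertex maps. This estimates the *density*
$$t(F)=\mathbb E\prod_hW_h\phi_{m(h)}(X_h),$$
in which each vertex receives an independent factor row. A count test rejects when finitely many of these statistics are jointly far from their possible null values. A *tree* is a connected hypergraph without Berge cycles.

**Partition test.** Partitions of the $K$ modes divide the tensor into product cells $\mathcal C$, of relative sizes $\pi_{\mathcal C}$. Let $P_\ell$ average within the classes of mode $\ell$, and let $P_S=\prod_{\ell\in S}P_\ell$. For $\ell\in S\subset[K]$, put
$$\mathcal H=(I-P_\ell)P_{S^c}\mathcal F_m,\qquad G(x,y)=\langle\mathcal H\times_\ell x,\mathcal H\times_\ell y\rangle.\tag{2}$$
Lemma S4 constructs a bilinear estimate $\hat G$ from pairs of observations.

**Algorithm 1 (partition test at level $j$).** The tuning constants are $M,\eta,t_0$ and $v_0$.

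1. Start with the trivial partition of each mode.
2. For every $m\le M$, $|S|=j$ and $\ell\in S$, find sign vectors $x,y$ that maximize $\hat G(x,y)$ up to an absolute constant factor. Alon and Naor (2006) give a deterministic polynomial-time algorithm for this.
3. If one of these values exceeds $2\eta$, split the classes of that mode $\ell$ by the signs of $x$ and $y$, and return to Step 2. Refine at most $t_0$ times.
4. Let $\hat\theta_{\mathcal C,m}$ be the average of $\mathcal Dg_m(\mathcal Y)/\hat p$ over $\mathcal C$. Reject if
$$\hat V=\sum_{\mathcal C}\pi_{\mathcal C}\min_{\nu\in\mathcal N}\sum_{m\le M}2^{-m}\Big|\hat\theta_{\mathcal C,m}-\int\phi_m\,d\nu\Big|>v_0.$$

Here $\mathcal N$ is a fixed finite $2^{-M}$-net of $\mathcal L_j$ for the distance
$$\rho(\xi,\nu)=\sum_m2^{-m}\Big|\int\phi_m\,d(\xi-\nu)\Big|.$$

## 3 Theory

Let $\mathcal I=[-R\kappa^K,R\kappa^K]$ or $\mathcal I=A$, according to the class.

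**Condition 1.** The functions $g_m$ are chosen so that the $\phi_m$ span a dense subspace of $C(\mathcal I)$.

This is possible for Gaussian and Poisson data. Hermite polynomials estimate $x^m$ without bias in the first case, and falling factorials estimate $e^{mx}$ in the second. Truncating them at a high level changes their means uniformly little on $\mathcal I$. For Bernoulli data, the condition holds when $|A|=2$ and fails for $\mathbb X_R$.

The *statistical sample complexity* is $n_*$ if the minimax risk tends to zero for $n\gg n_*$ and to one for $n\ll n_*$. If a polynomial-time test attains it, we also call it the *computational sample complexity*.

For $j\ge3$, we say that the computational sample complexity is $d^{j/2}$ *in the low-degree sense* if the following two statements hold.

- A polynomial-time test has vanishing risk for $n\gg d^{j/2}$.
- There are priors giving probability $1-o(1)$ to $H_0$ and $H_a$, and one law $\mathbb Q$ with independent entries, such that both mixture laws $\mathbb P$ satisfy
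$$\sup_T\frac{|\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T|}{\sqrt{\operatorname{Var}_{\mathbb Q}T}}\to0\quad\text{whenever }nD^{(j-2)/2}\ll d^{j/2}.\tag{3}$$

The supremum is over nonconstant sums of square-integrable functions of at most $D$ entries each. These include all polynomials of degree $D$. Statement (3) is standard evidence of hardness, but it does not prove that every efficient algorithm fails.

Our upper bounds hold for all $\kappa$ and $\epsilon$. The lower bounds take $\kappa$ sufficiently large and $\epsilon$ sufficiently small, both independent of $d$.

### 3.1 Dependence on the rank

**Theorem 1.** *Let $K=3$ and consider $\mathbb X_R$. Under Condition 1, the following hold.*

*(a) If $R=1$, both sample complexities are $\sqrt d$, and an optimal test runs in nearly linear time.*

*(b) If $R=2$, both sample complexities are $d$.*

*(c) If $R\ge3$, the statistical sample complexity is $d$, and the computational one is $d^{3/2}$ in the low-degree sense.*

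*For Bernoulli data, the conclusion of (c) holds for every $R\ge1$.*

At rank one, MNAR can be detected when almost all slices are empty. At rank two, this is no longer possible, but testing still avoids the computational barrier of completion. None of the tests needs an initialization or a unique CP decomposition.

### 3.2 Dependence on the slope

We now consider $\mathbb X_R(A)$ for any $K\ge3$. The *odds ratios* of a slope $b$ are the numbers $e^{b(a-a')}$ for distinct $a,a'\in A$.

**Theorem 2.** *Assume Condition 1. There are a finite set $\mathcal E$ and a number $\delta>0$, depending only on $(A,R,K)$, with the following properties.*

*(a) Every slope in $\mathcal E$ has an algebraic odds ratio.*

*(b) If $\mathcal B\cap\mathcal E=\emptyset$, a polynomial-time test has vanishing risk for $n\gg d^{1-\delta}$.*

*(c) If $|A|=2$, one may take $\mathcal E$ to be the set of slopes hidden at level one. Both sample complexities are then $\sqrt d$ if $\mathcal B\cap\mathcal E=\emptyset$. Otherwise, the statistical sample complexity is $d$.*

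In particular, every sufficiently small fixed nonzero slope is detectable from $o(d)$ entries, while some larger slopes may not be. For example, take $K=3$, $R=2$ and $A=\{0,1\}$. Section S5 shows that the sample complexity is $\sqrt d$ except at the six slopes
$$\pm\log\tfrac54,\qquad\pm\log3,\qquad\pm\log\tfrac{15}4,\tag{4}$$
where it is $d$. The next theorem identifies the slopes that become exceptional as the rank increases.

**Theorem 3.** *Assume Condition 1, let $\mathcal B=\{b\}$, and let $R\ge R_0(A,K,b)$.*

*(a) If all odds ratios are transcendental, a polynomial-time test has vanishing risk for $n\gg d^{1-\delta}$. If also $|A|=2$, both sample complexities are $\sqrt d$.*

*(b) If some odds ratio is algebraic but none is rational, the statistical sample complexity is $d$ and the computational one is $d^{\lceil K/2\rceil/2}$.*

*(c) If some odds ratio is rational, the statistical sample complexity is $d$ and the computational one is $d^{K/2}$.*

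*Complexities above $d$ are in the low-degree sense. The upper bounds hold for every $R$.*

For integer-valued ratings, every nonzero rational slope falls under (a), by the Hermite–Lindemann theorem. The slope $\log2$, which doubles the odds with each rating point, falls under (c).

### 3.3 Key technical challenges

The mask alone may reveal nothing at these sample sizes, because an MNAR mask can have constant expected slice and fiber counts. We must use the observed values to rule out every MCAR explanation of the given rank.

Moreover, the tensor may be neither recoverable nor regular. Some factor information can be learned cheaply while the rest stays hidden. Algorithm 1 extracts the accessible information until the tensor is nearly regular within most cells. This reduces the problem to a question about one-dimensional laws.

**Proposition 1.** *Assume Condition 1 and let $2\le j<K$. If no slope in $\mathcal B$ is hidden at level $j$, then Algorithm 1, with suitable constants, runs in polynomial time and has vanishing risk for $n\gg d^{j/2}$.*

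It remains to restrict the laws in $\mathcal L_j$. At rank two and order three, we prove that every law in $\mathcal L_2$ is symmetric, and tilting destroys symmetry. For finite alphabets, a $j$-regular profile is a way for $K$ parties to generate a value about which no $j$ of them have information. This is where robust coin flipping enters.

## 4 Discussion

We have shown that testing the missingness mechanism can take far fewer entries than completion. The hard cases require an exact match between two low-rank models, which explains their dependence on the rank and on the arithmetic of the slope.

The results have limits. They concern fixed alternatives, whereas the procedure of Zhang et al. (2025) also gives confidence intervals. Our tuning constants come from compactness and are not explicit, and the guarantee in Theorem 2 is not uniform near $\mathcal E$. We have not determined the best $\delta$ for $|A|\ge3$, or extended Theorem 1(b) to higher orders. It would also be interesting to know whether all but countably many slopes are detectable from $o(d)$ entries without a finite alphabet.

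# Supplement

All convergence statements for tests are uniform over the parameter space.

## S1 Lower bounds

Take a finitely supported profile and a slope. Draw all $Kd$ factor rows independently from the profile. Choose $b_0$ so that entry $\mathbf i$ has observation odds $p_0W_{\mathbf i}$, where $p_0=1.5n/d^K$ and $W$ is normalized using the profile. With probability $1-o(1)$, the sample-size constraint holds and $\operatorname{Var}(\mathcal X)=\operatorname{Var}(X)+o(1)$. Let $\mathbb P$ be the resulting mixture law.

Set $\Lambda(y)=Wf(y\mid X)$ and $q(y)=\mathbb E\Lambda(y)$. Under $\mathbb Q$, let entries be independent, with observation odds $p_0$ and response density $q$.

**Lemma S1.** *Let $1\le j\le K$. Suppose the conditional mean of $\Lambda(y)$ given any $j-1$ factor rows is $q(y)$.*

*(a) If $j\le2$ and $n\ll d^{j/2}$, then $\operatorname{TV}(\mathbb P,\mathbb Q)\to0$.*

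*(b) If $j\ge3$, then (3) holds.*

*Proof.* (a) Given the rows, the likelihood ratio to $\mathbb Q$ is
$$\prod_{\mathbf i\in\Omega}\frac{\Lambda_{\mathbf i}(\mathcal Y_{\mathbf i})}{q(\mathcal Y_{\mathbf i})}\ \prod_{\mathbf i}\frac{1+p_0}{1+p_0W_{\mathbf i}}.\tag{S1}$$
The logarithm of the second product is $-1.5n(\bar W-1)+O(n^2/d^K)$, where $\bar W$ is the average over entries. Two values of $W$ are uncorrelated unless they share at least $j$ indices. Hence $\operatorname{Var}\bar W=O(d^{-j})$, and this logarithm is $o_P(1)$.

If $j=1$, the expected number of intersecting pairs of observed edges is $O(n^2/d)=o(1)$. If $j=2$, the expected number of Berge cycles is at most $\sum_{m\ge2}(Cn/d)^m=o(1)$. With high probability, the edges can therefore be removed one at a time, each sharing at most $j-1$ vertices with those remaining.

For every such $\Omega$, integrating out the other vertices of each removed edge shows that the first product in (S1) has mean one over the rows. Thus $\mathbb P(\cdot)\le(1+o(1))\mathbb Q(\cdot)+o(1)$ uniformly over events.

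(b) Let $L_{\mathbf i}$ and $L'_{\mathbf i}$ be the single-entry likelihood ratios for two independent draws of the rows. Put $\Gamma_{\mathbf i}=\mathbb E_{\mathbb Q}(L_{\mathbf i}-1)(L'_{\mathbf i}-1)$. By orthogonal decomposition under $\mathbb Q$, the square of the supremum in (3) equals
$$\sum_{\substack{S\subset[d]^K\\1\le|S|\le D}}\mathbb E\prod_{\mathbf i\in S}\Gamma_{\mathbf i}\le\sum_{m=1}^D\frac1{m!}\mathbb E\Big(\sum_{\mathbf i}\Gamma_{\mathbf i}\Big)^m.\tag{S2}$$
The inequality holds because every expected product, including one with repeated indices, is the squared norm of an expected tensor product.

Finite support makes $\Lambda/q$ bounded. Hence $\Gamma_{\mathbf i}=p_0\Gamma^0_{\mathbf i}+O(p_0^2)$, where
$$\Gamma^0=\int(\Lambda/q-1)(\Lambda'/q-1)q.$$
This function of $K$ independent pairs of rows has conditional mean zero given any $j-1$ pairs. Its expansion in a finite product basis therefore has at least $j$ centered factors in each term.

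An average of $d$ bounded, independent, centered variables has $L^m$ norm at most $C\sqrt{m/d}$. With $\zeta=n/d^{j/2}\to0$, the $L^m$ norm of $\sum_{\mathbf i}\Gamma_{\mathbf i}$ is thus at most $C(\zeta m^{j/2}+\zeta^2)$. Consequently, (S2) is at most $\sum_{m\ge1}(C\zeta D^{(j-2)/2})^m=o(1)$. ∎

A $(j-1)$-regular profile with law $\nu$ and slope $b$ satisfies the hypothesis, with $q=\int f(\cdot\mid x)\nu_b(dx)$. A $(j-1)$-regular null profile with law $\nu_b$ gives the same $\mathbb Q$. Each such pair therefore yields a lower bound at $d^{j/2}$.

For $j=1$, such a pair always exists. Let $X$ depend only on $U_1$, with a two-point law under the alternative and its tilt under the null. This proves all the $\sqrt d$ lower bounds.

## S2 Count tests and mask-only tests

**Lemma S2.** *(a) If $p^{e(H)}d^{v(H)}\to\infty$ for every subhypergraph $H$ of $F$ with at least one edge, then $\hat t(F)-t(F)=o_P(1)$.*

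*(b) If $n\gg d$, then $\|\mathcal Dg_m(\mathcal Y)/\hat p-\mathcal F_m\|_\square=o_P(1)$.*

*Proof.* Since $\hat p/p\to1$ in probability, we may normalize by $p$.

For (a), equation (1) gives bias $O(p+1/d)$. Two copies of $F$ are independent unless they share an entry. There are $O(d^{2v(F)-v(H)})$ pairs whose shared edges form $H$, and each has covariance $O(p^{2e(F)-e(H)})$. The normalized variance is therefore $O(\sum_Hp^{-e(H)}d^{-v(H)})$.

For (b), fix the $K$ sign vectors. The unnormalized sum has bounded independent terms and variance at most $2n$. Bernstein's inequality bounds the probability of a deviation $\gamma n$, for $\gamma\le1$, by $2e^{-\gamma^2n/C}$. Take a union bound over the $2^{Kd}$ choices and use (1). ∎

**Lemma S3.** *(a) Suppose every null profile and every alternative profile and slope differ in the density of some tree with at most $k$ edges. Then a polynomial-time count test has vanishing risk for $n\gg d^{1-1/k}$. For $k=2$, it runs in nearly linear time.*

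*(b) For any response family, a test using only the mask has vanishing risk for $n\gg d$. A polynomial-time one does so for $n\gg d^{K/2}$.*

*Proof.* (a) Densities are continuous in the profile and slope. By compactness, finitely many labeled trees give vectors of densities whose null and alternative ranges are a positive distance apart. Compare the estimated vector with a sufficiently fine finite net of the null range.

Lemma S2 applies because a forest $H$ satisfies $p^{e(H)}d^{v(H)}\ge d(n/d)^{e(H)}$. For $k=2$, sums over pairs sharing exactly one index can be computed by sorting and inclusion–exclusion.

(b) These are standard tests of a constant mean; see Zhou and Zhu (2026) for related sharp results. Under the alternative,
$$\|\mathcal W-1\|^2\ge c_1>0,\tag{S3}$$
since the derivative of $e^{b_1x}/Z$ is bounded away from zero.

For any fixed continuous $\phi$ and $\gamma>0$, polynomial approximation puts $\mathcal W\phi(\mathcal X)$ uniformly within $\gamma$ of a sum of at most $C_\gamma$ outer products of vectors in $[-1,1]^d$. Averaging operators and differences preserve this property, up to constants. Taking inner products gives
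$$\|\mathcal H\|^2\le C\gamma+C_\gamma\|\mathcal H\|_\square\tag{S4}$$
both for $\mathcal H=\mathcal W-1$ and for the tensors in (2). By (S3), (S4) and Lemma S2, thresholding $\|\mathcal D/\hat p-1\|_\square$ works for $n\gg d$.

For the efficient test, let $F$ be a four-cycle in the $d\times d^{K-1}$ unfolding whose two columns have disjoint indices. Label all edges by $g_1=1$. Then $t(F)$ is the sum of the fourth powers of the normalized singular values of the unfolding of $\mathcal W$. Since $\mathcal W$ has mean one, $t(F)\ge1$, with equality only when $W=1$. Compactness gives a uniform gap under the alternative. Lemma S2 applies because each relevant quantity is at least $\min\{n,n^2/d^{K-1},n^4/d^{2K}\}$. ∎

## S3 Proof of Proposition 1

**Lemma S4.** *Fix $m$, $N$, $\eta>0$ and $\ell\in S$, where $2\le|S|=j<K$. If $n\gg d^{j/2}$, there is a polynomial-time bilinear estimate $\hat G$ with the following property. With probability $1-o(1)$, we have $|\hat G(x,y)-G(x,y)|\le\eta$ for all sign vectors and all partitions with at most $N$ cells.*

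*Proof.* Write an index as $(i,c,z)$, corresponding to the modes $\ell$, $S\setminus\{\ell\}$ and $S^c$. For a product set $L\subset[d]^{S^c}$ of relative size $\pi_L$, define
$$a_{L,x}(c)=\mathbb E_{i,z}\{x_i1_L(z)\mathcal F_m(i,c,z)\},\qquad\Psi_L(x,y)=\mathbb E_c\,a_{L,x}(c)a_{L,y}(c).$$
Summing over the cells of the modes in $S^c$ gives
$$G(x,y)=\sum_L\pi_L^{-1}\Psi_L(x-P_\ell x,\ y-P_\ell y).$$
Since $|\Psi_L|\le C\pi_L^2$, cells with $\pi_L<\eta/(2CN)$ may be dropped at a cost of $\eta/2$. By bilinearity, it suffices to estimate $\Psi_L(x,y)$ to any fixed accuracy, uniformly over the $e^{O(d)}$ choices of product set and sign vectors.

Thin the sample if necessary, so that $d^{j/2}\ll n\ll d^{K/2}$. Equation (1) still holds with relative error $o(1)$. Since $\sum\mathcal P_{\mathbf i}^2=o(1)$, we may analyze the estimator as if each entry were observed a Poisson$(\mathcal P_{\mathbf i})$ number of times, with independent responses.

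Give each observation an independent uniform label in $[N_0]$, where $N_0=\lceil n/d^{j-1}\rceil$. Group observations by their label and by $c$. This gives $J=N_0d^{j-1}$ independent buckets. Their sizes are Poisson with means at most $C\lambda$, where $\lambda=pd^K/J\le2$.

In each bucket, sum
$$x_i1_L(z)g_m(Y)\cdot y_{i'}1_L(z')g_m(Y')$$
over ordered pairs of distinct observations. The mean of this sum is $\lambda^2\{a_{L,x}(c)a_{L,y}(c)+o(1)\}$.

Discard buckets whose size exceeds a large constant $M'$. This changes each mean by at most $C\lambda^2/M'$. Each resulting sum is bounded by $M'^2$ and has variance at most $CM'^2\lambda^2$. Add the sums and divide by $\lambda^2J$. By Bernstein's inequality, any fixed deviation has probability at most $2\exp(-\lambda^2J/C')$. The union bound succeeds because
$$\lambda^2J\asymp\min\{n,n^2/d^{j-1}\}\gg d.$$
Replacing $p$ by $\hat p$ in the normalization has a vanishing effect. ∎

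**Step 1: the partition becomes nearly regular.** Let $w$ be a uniform bound on $\mathcal W$, and take $t_0>KMw^2/\eta$. Work on the event of Lemma S4 for $N=4^{t_0}$ and all $m\le M$, $S$ and $\ell$.

Whenever the algorithm refines, $G(x,y)>\eta$. By Cauchy–Schwarz, one of the two vectors, say $x$, satisfies $\|\mathcal H\times_\ell x\|^2>\eta$. This vector is constant on the new classes, so the new averaging operator $P'_\ell$ satisfies
$$\|P'_\ell\mathcal F_m\|^2-\|P_\ell\mathcal F_m\|^2\ge\|\{(I-P_\ell)\mathcal F_m\}\times_\ell x\|^2>\eta.$$
The sum $\sum_{\ell}\sum_{m\le M}\|P_\ell\mathcal F_m\|^2$ is at most $KMw^2$, and no term decreases under refinement. The algorithm therefore stops before reaching its cap.

At that point, $G(x,x)\le C\eta$ for all sign vectors, so $\|\mathcal H\|_\square\le\sqrt{C\eta}$. By (S4), all the norms $\|\mathcal H\|$ can be made arbitrarily small by decreasing $\eta$. The projections commute, and hence
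$$\|P_{S^c}\mathcal F_m-P_{[K]}\mathcal F_m\|\le\sum_{\ell\in S}\|(I-P_\ell)P_{S^c}\mathcal F_m\|.\tag{S5}$$

Each cell has its own profile. Keeping the global normalizer $Z$ in $W$, define its irregularity by
$$\Delta_{\mathcal C}=\sum_m2^{-m}\sum_{|S|=j}\operatorname{Var}_{\mathcal C}\,\mathbb E_{\mathcal C}\{W\phi_m(X)\mid U_S\}.$$
The weighted average over cells of each variance is the square of the left side of (S5). Thus $\bar\Delta=\sum\pi_{\mathcal C}\Delta_{\mathcal C}$ is below any prescribed constant if we first take $M$ large and then $\eta$ small.

**Step 2: regular cells separate the hypotheses.** Let $\nu_{\mathcal C}$ be the law of $X$ in a cell, and put
$$\xi_{\mathcal C}(dx)=Z^{-1}e^{b_1x}\nu_{\mathcal C}(dx),\qquad V=\sum_{\mathcal C}\pi_{\mathcal C}\,\rho(\xi_{\mathcal C},\mathcal L_j).$$
The number of cells is bounded, so Lemma S2(b) gives $|\hat V-V|\le C2^{-M}+o_P(1)$.

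We use the following fact. If $h,h'$ are continuous and nonnegative on a compact set, and $h'=0$ implies $h=0$, then $h\le\gamma+C_\gamma h'$ for every $\gamma>0$. We apply it to the compact set of cell profiles, slopes and normalizers $Z\in[C^{-1},C]$.

By Condition 1, $\Delta_{\mathcal C}=0$ implies that the cell profile is $j$-regular. Under the null, this gives $\xi_{\mathcal C}\in\mathcal L_j$. Applying the fact and averaging over cells yields
$$V\le\gamma+C_\gamma\bar\Delta.$$

Under the alternative, suppose $\Delta_{\mathcal C}=0$ and $\xi_{\mathcal C}\in\mathcal L_j$. Then $\xi_{\mathcal C}$ has mass one, and both $\nu_{\mathcal C}$ and its tilt lie in $\mathcal L_j$. The slope is not hidden, so $\nu_{\mathcal C}$ is a point mass and $W=1$ on the cell. Apply the fact to $h=\mathbb E_{\mathcal C}(W-1)^2$ and average. With (S3), we obtain
$$c_1\le c_1/2+C(\bar\Delta+V).$$
Hence $V\ge c_2-\bar\Delta$, where $c_2>0$ does not depend on the tuning constants.

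Take $v_0=c_2/2$ and $\gamma=c_2/4$, and then choose $M$ large and $\eta$ small. Both error probabilities tend to zero. ∎

## S4 Proof of Theorem 1

Under Condition 1, equality of tree densities for all labels $\phi_m$ implies equality for all continuous labels.

**Lemma S5.** *Let $K=3$ and $R=1$. Every null and alternative differ on some tree with at most two edges.*

*Proof.* Suppose they do not. The two models then have the same values of
$$m(\phi)=\mathbb EW\phi(X),\qquad Q_\ell(\phi,\phi')=\mathbb E\big[\mathbb E\{W\phi(X)\mid U_\ell\}\,\mathbb E\{W\phi'(X)\mid U_\ell\}\big].$$
Since $Q_\ell(1,1)=1$, the alternative satisfies $\mathbb E(W\mid U_\ell)=1$. This conditional mean is a strictly convex function of the scalar $U_\ell$, so each $U_\ell$ takes at most two values. Equality of $m$ now shows that $X$ has the same finite support in both models.

Let $x>0$ be the largest value of $|X|$. Put $\tau=1\{|X|=x\}$ and $\sigma=\tau\operatorname{sign}X$. In either model, $\tau=1$ exactly when all three $|U_\ell|$ are maximal. Let $\pi_\ell$ be the probability that $|U_\ell|$ is maximal, and let $s_\ell$ be the conditional mean of its sign on that event. Set
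$$\pi=\pi_1\pi_2\pi_3,\qquad s=s_1s_2s_3,\qquad t_\ell=(1-s_\ell^2)\prod_{\ell'\ne\ell}s_{\ell'}^2.$$

On $\{\tau=1\}$, we have $W=\alpha+\beta\sigma$, where $\alpha=\cosh(b_1x)/Z$ and $\beta=\sinh(b_1x)/Z$. Write $a=\alpha+\beta s$ and $c=\beta+\alpha s$. Direct calculation gives $m(\tau)=\pi a$, $m(\sigma)=\pi c$ and
$$\big(Q_\ell(\tau,\tau),Q_\ell(\tau,\sigma),Q_\ell(\sigma,\sigma)\big)=\frac{\pi^2}{\pi_\ell}\big(a^2+\beta^2t_\ell,\ ac+\alpha\beta t_\ell,\ c^2+\alpha^2t_\ell\big).$$
The null has $\alpha=1$ and $\beta=0$, and therefore satisfies
$$Q_\ell(\tau,\sigma)m(\tau)=Q_\ell(\tau,\tau)m(\sigma),$$
$$\prod_\ell Q_\ell(\tau,\tau)=m(\tau)^5,\qquad\prod_\ell Q_\ell(\sigma,\sigma)=m(\tau)m(\sigma)^4.$$

These identities must also hold for the alternative, where $0<|\beta|<\alpha$. The first gives $\beta t_\ell(\alpha^2-\beta^2)=0$. Thus all $t_\ell$ vanish, and $s\in\{0,1,-1\}$. The second then gives $a=1$.

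If $s=0$, then $\alpha=1$, and the third identity gives $\beta^6=\beta^4$, which is impossible. If $s=\pm1$, then $W=1$ at an extreme value of $X$. This is also impossible, since $W$ has mean one and is strictly monotone in the nonconstant variable $X$. ∎

**Lemma S6.** *Let $K=3$ and $R=2$. Every law in $\mathcal L_2$ is symmetric about its mean. Consequently, no slope is hidden at level two.*

*Proof.* Let $X=u_1v_1w_1+u_2v_2w_2$ be 2-regular, with nondegenerate law $\nu$. By continuity, its conditional law is $\nu$ at every pair of support points.

*Case 1: some factor, say $w$, is supported on a line through the origin.* Write $X=\xi H(u,v)$, where $\xi$ is a scalar function of $w$. The conditional second moment given $(u,v)$ shows that $|H|$ is a constant $h$. If $H$ were constant, conditioning on $w$ would make $\nu$ degenerate. Hence both $h\xi$ and $-h\xi$ have law $\nu$.

*Case 2: all three supports span $\mathbb R^2$.* The kernel
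$$(\mathbb Ew_1)u_1v_1+(\mathbb Ew_2)u_2v_2=\mathbb EX$$
has rank equal to the number of nonzero means $\mathbb Ew_r$.

Suppose $\mathbb EX\ne0$. Exactly one of these means, say the first, is nonzero, and $u_1,v_1$ are nonzero constants. Averaging over $u$ instead shows that $w_1$ is constant. Case 1 now applies to $X-u_1v_1w_1$.

Suppose $\mathbb EX=0$. Then all factor means vanish. We claim that some factor is supported on two lines through the origin. If $u$ is not, then $u_1^2,u_1u_2,u_2^2$ are linearly independent on its support. The expression
$$(\mathbb Ew_1^2)u_1^2v_1^2+2(\mathbb Ew_1w_2)u_1u_2v_1v_2+(\mathbb Ew_2^2)u_2^2v_2^2$$
equals $\mathbb EX^2$ for all $u,v$. Comparing two values of $v$ shows that $v_1^2$ and $v_2^2$ are constant, which proves the claim.

On each of the two lines, the conditional second moment fixes the length of that factor. Its support is thus contained in $\{\pm z,\pm z'\}$, with $z,z'$ linearly independent. Its mean is zero, so opposite points have equal mass. Hence $X$ is symmetric.

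Finally, a symmetric compactly supported law has its mean at the midpoint of its extreme values. A nonzero tilt of a nondegenerate law preserves these values and changes the mean. The tilted law cannot be symmetric. ∎

Part (a) of Theorem 1 follows from Lemmas S3 and S5 and the end of Section S1. The upper bound in (b) follows from Proposition 1 and Lemma S6. All other upper bounds follow from Lemma S3(b).

For the remaining lower bounds, fix $b\in\mathcal B$ and put $c=-(\log3)/b$. Give each mode independent uniform signs $s_\ell,s'_\ell$, and write $\chi=s_1s_2s_3$ and $\chi'=s'_1s'_2s'_3$. Use the following pairs.

| Rank bound | Alternative | Null | Regularity |
|---|---|---|---|
| $2$ | $c(1+\chi)/2$ | $c\,1\{s_1=s_2=s_3\}$ | $1$ |
| $3$ | $c(1+2\chi)/4$ | $c(\chi+\chi'+\chi\chi')/4$ | $2$ |

In each row, both tensors take two values $a'$ and $a'+c$. The second has probability $1/2$ under the alternative and $1/4$ under the null. Since $e^{bc}=1/3$, the null law is the tilt of the alternative law. Lemma S1 gives the lower bounds at $d$ and $d^{3/2}$.

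For Bernoulli data, take $X=\chi$ under the alternative. Its density $q$ is Bernoulli, and is therefore the response density of a constant null tensor. Apply Lemma S1 with $j=2$ and $j=3$. ∎

## S5 Proofs of Theorems 2 and 3

Identifying factor rows with equal slices turns an $A$-valued profile into a pattern with at most $|A|^R$ weighted *types* per mode.

**Proof of Theorem 2.** Fix a pattern and $a\in A$. The probability of $X=a$ is a polynomial in the type weights with integer coefficients. A 1-regular choice of positive weights is a critical point of this polynomial on the affine space where each mode's weights sum to one.

A complex polynomial is constant on each irreducible component of its critical locus, so it has finitely many critical values. When its coefficients are rational, these values are permuted by the automorphisms of $\mathbb C$, and are therefore algebraic. This algebraicity was proved by Kopp and Wiltshire-Gordon (2010).

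There are finitely many patterns. Hence the positive masses of all laws in $\mathcal L_1$ lie in one finite set $\mathcal V$ of algebraic numbers. Let $\mathcal E$ consist of the nonzero slopes having an odds ratio of the form $v_1v_2/(v_3v_4)$, with $v_i\in\mathcal V$. This set is finite and satisfies (a).

We next show that if a null and an alternative have the same densities for all trees, the slope $b$ lies in $\mathcal E$. Consider the disjoint union of the mode-$\ell$ types of the two models. A tree rooted in mode $\ell$ defines a function on this set, by conditioning on the type of the root. The span of these functions and the constants is an algebra, because gluing roots multiplies the functions. It is therefore spanned by the indicators of the blocks of a partition.

Every function in this algebra has the same mean in the two models. Each block thus has the same positive mass in both. Fix blocks $J_1,\ldots,J_K$, one in each mode, and $a\in A$. The function
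$$u\longmapsto\mathbb E\Big[W1\{X=a\}\prod_{\ell'\ne\ell}1\{U_{\ell'}\in J_{\ell'}\}\ \Big|\ U_\ell=u\Big]$$
belongs to the algebra, since it is obtained by attaching rooted trees to a new edge. It is consequently constant on $J_\ell$, with the same value in both models.

Both profiles are therefore 1-regular when restricted to $J_1\times\cdots\times J_K$. Their restricted laws, $\nu$ for the alternative and $\nu'$ for the null, satisfy
$$\nu'(a)=Z^{-1}e^{ba}\nu(a).$$
For every value $a$ taken by the alternative, $e^{ba}/Z$ is thus a ratio of two members of $\mathcal V$. The alternative takes at least two values, so $b\in\mathcal E$.

For each pair of patterns, the differences of tree densities with indicator labels are polynomials in the type weights and the numbers $e^{ba}/Z$. By Hilbert's basis theorem, finitely many of these differences generate the ideal of all of them. Trees with at most $k=k(A,R,K)$ edges therefore suffice. Lemma S3 proves (b) with $\delta=1/k$.

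For (c), let $|A|=2$, and suppose the densities agree for trees with at most two edges. As in Lemma S5, the alternative satisfies $\mathbb E(W\mid U_\ell)=1$. Since $W$ takes two distinct values, the alternative is 1-regular. Thus $Q_\ell(\phi,\phi)=m(\phi)^2$ in both models, which makes the null 1-regular too. Its law is the tilt of the alternative law, so $b$ is hidden at level one.

Lemma S3 now gives the rate $\sqrt d$ away from the hidden slopes, all of which lie in the finite set constructed above. At a hidden slope, Lemmas S1 and S3(b) give the rate $d$. ∎

**Verification of (4).** Consider a nonconstant 1-regular $\{0,1\}$ pattern of order three and rank at most two. Its slices in one mode have the same positive mean and span at most two dimensions, so they lie on an affine line. Such a line contains at most two binary vectors. The pattern is therefore a Boolean function of three bits.

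Equal slice means prevent this function from being monotone in any bit on which it depends. Up to symmetries of the cube and complementation, the possibilities are
$$x\oplus y,\quad x\oplus y\oplus z,\quad x\oplus yz,\quad1\{x=y=z\},\quad1\{x+y+z=1\}.$$
The first three have complementary slices, so their density of ones is $1/2$, which is attained at rank two. The fourth forces fair bits and has density $1/4$. The fifth forces each bit to have mean $1/3$ and has density $4/9$.

The matrix pencils of their slices show that the fourth function and the complement of the fifth have real rank two, while their complements have real rank three. The possible densities are thus $1/4$, $1/2$ and $5/9$. Taking ratios of their odds gives (4). ∎

**Proof of Theorem 3.** We use the following published result.

> **Theorem (Kopp and Wiltshire-Gordon, 2010).** Let $1\le j<K$ and $0<\alpha<1$. Consider $\{0,1\}$-valued functions of $K$ independent, finitely valued random variables whose conditional mean given any $j$ variables is $\alpha$. If $j<K/2$, such variables and such a function exist exactly when $\alpha$ is algebraic. If $j\ge K/2$, they exist exactly when $\alpha$ is rational.

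Part (a) follows from Theorem 2. The statistical upper bounds in (b) and (c), and the computational upper bound in (c), follow from Lemma S3(b).

For the computational upper bound in (b), set $j=\lceil K/2\rceil$. Applying the quoted theorem to $1\{X=a\}$ shows that every law in $\mathcal L_j$ has rational masses. If $b$ were hidden at level $j$, two atoms of the corresponding law would give the rational odds ratio
$$e^{b(a-a')}=\frac{\nu_b(a)\nu(a')}{\nu_b(a')\nu(a)}.$$
Thus $b$ is not hidden, and Proposition 1 applies.

For the lower bounds, choose an odds ratio $\theta=e^{b(a-a')}$ that is algebraic in (b) and rational in (c). Set $j=\lceil K/2\rceil$ in (b) and $j=K$ in (c). Under the alternative, let $X$ equal $a$ or $a'$ according to a product of $K$ independent uniform signs. This profile is $(K-1)$-regular and has rank at most two. Its tilted law gives mass $\theta/(1+\theta)$ to $a$.

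The quoted theorem supplies a $(j-1)$-regular null pattern with exactly this law. The pattern is finite, so its rank is bounded by a number $R_0$ independent of $d$. Both profiles are also 1-regular. Lemma S1(a) gives the statistical lower bound at $d$. When $j\ge3$, Lemma S1(b) gives the low-degree lower bound at $d^{j/2}$. ∎
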